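# Recurrent Neural Networks Approximate Almost Every Smooth, Locally Invertible Open System for All Time, up to a Small Change of the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) approximate open dynamical systems over finite horizons. The known guarantees for unbounded horizons and arbitrary inputs assume that the system forgets its past. We remove this assumption by allowing a small error in the input. We consider $C^r$ systems, $2\le r\le\infty$, that have a compact trapping set, are locally invertible in the state, and have at least one real input. For almost every such system and every $\varepsilon>0$ we construct an RNN whose response to any input stays for all time within $\varepsilon$ of the true response to a uniformly $\varepsilon$-close input. The system may be chaotic, and any continuous sigmoid can be used. Conversely, the network can follow a prescribed family of true trajectories with uniformly controllable linearization. For a given initial state and a residual set of systems, it also reproduces the optimal average reward, simultaneously for all horizons and all 1-Lipschitz rewards. This last result rests on a $C^r$ closing lemma for open systems.

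## 1 Introduction

An RNN that has been identified with a dynamical system is often used for simulation and planning far beyond the horizon on which it was fitted. Schäfer and Zimmermann [1] asked whether RNNs in state space form can represent every open dynamical system. They answered the question for a fixed number of time steps, using the theorem of Hornik, Stinchcombe, and White [2]. Applications such as control on a learned model [3] raise the question of what a single network can guarantee for all time.

Time-uniform theorems are available for systems with fading memory [4,5], for incrementally stable systems [6], and for random systems that contract on average [7]. Ságodi and Park [8] treat autonomous multistable systems. General forecasting bounds grow exponentially with the horizon [9]. There is a reason for these restrictions. A small change of the input acts on a network like a small disturbance of its state. A network that tolerates such disturbances can therefore match a system forever, under identical inputs, only if uniformly close inputs produce uniformly close outputs. Integrators and chaotic systems violate this condition.

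We instead ask that everything the network does be close to something the system does *under a uniformly close input*. This is the backward error of numerical analysis. It is also a one-sided comparison of input-output graphs, in the spirit of the gap metric [10]. We prove that it can be achieved for almost every smooth, locally invertible system with a compact trapping set and at least one input (theo. 3). No stability, hyperbolicity, global controllability, or input statistics are assumed. For a given initial state and a residual set of such systems, we also prove that optimal control of the network solves the control problem of the system, with an error independent of the horizon (theo. 5).

For autonomous systems the related property is shadowing, which fails on open sets of systems [11,12]. Small inputs are known to cancel model errors along trajectories with controllable linearization, as in the control of chaos [13]. Tabuada [14] obtains finite models whose trajectories can be tracked under a stabilizability assumption. The difficulty here is that a nonlinear system may have arbitrarily long trajectories with uncontrollable linearization, and a continuous network has to deal with them too.

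Consider an angle with dynamics $s_{t+1}=s_t+\alpha+u_t^2$. A model with $\alpha-\delta$ in place of $\alpha$ rotates, at zero input, more slowly than the system can under any small input. It fails however small $\delta>0$ is. A model with $\alpha+\delta$ is followed exactly by the input $\sqrt{u_t^2+\delta}$, taken with the sign of $u_t$. Thus an accurate approximation of the transition, as in [1], is not enough: the error must point in the right direction. We show that generically at most one direction is uncontrollable at a time, and that the right side can be chosen continuously.

Our genericity statement is a discrete-time relative of the corank-one theorems of Bonnard and Kupka [15] and of Chitour, Jean, and Trélat [16]. It also involves universal nonsingular controls [17], and its proof uses polynomial perturbations as in [18]. Our closing lemma is modeled on Mañé's ergodic closing lemma [19], which concerns autonomous systems in the $C^1$ topology. One step adapts the crossing argument behind Mather's graph theorem [20]. Periodic approximation under controllability assumptions is treated in [21].

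We first fix the setting (sec. 2) and establish the generic structure of open systems (sec. 3). We then prove the approximation theorem (sec. 4) and the results on optimal control (sec. 5). A summary and open questions follow (sec. 6).

## 2 Open Systems, Networks, and Paths

Let $K\subset\mathbb R^J$ be compact and $U=[-1,1]^I$, where $I,J\ge1$. An open dynamical system is given by

$$
s_{t+1}=g(s_t,u_t),\qquad y_t=h(s_t), \tag{1}
$$

with $s_0\in K$, $u_t\in U$, and a continuous map $h:\mathbb R^J\to\mathbb R^n$. All norms are Euclidean.

**Definition 1.** *Fix $r\in\{2,3,\dots,\infty\}$. Let $\mathcal G$ be the set of all $g\in C^r(\mathbb R^J\times\mathbb R^I,\mathbb R^J)$ such that $g(K\times U)\subset\operatorname{int}K$ and $\partial_sg$ is invertible on $K\times U$.*

We use the topology of uniform convergence of derivatives on compact sets. Then $\mathcal G$ is open in a Fréchet space, and its residual subsets are dense. The invertibility condition holds for every system obtained by sampling a smooth differential equation.

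**Definition 2.** *A sigmoid is a bounded, nondecreasing, nonconstant function $f:\mathbb R\to\mathbb R$, applied to vectors component-wise. An RNN is a finite-dimensional system*

$$
\bar s_{t+1}=f(A\bar s_t+Bu_t-\theta),\qquad \bar y_t=C\bar s_t. \tag{2}
$$

This is the class used in [1]. We write $y_t(u)$ and $\bar y_t(u)$ for the outputs under an input sequence $u$. The only fact about networks that we need is the following.

**Theorem 1. (Hornik, Stinchcombe, White [2])** *Let $f$ be a sigmoid. Every continuous map between Euclidean spaces can be approximated uniformly on any compact set by maps $x\mapsto Vf(Wx-\theta)$.*

Let $\varphi_m(s,w)$ be the state reached from $s$ under the input word $w=(u_0,\dots,u_{m-1})$.

**Definition 3.** *A path of length $m$ is a pair $p=(s,w)\in K\times U^m$, identified with its trajectory. Its corank is $J-\operatorname{rank}\partial_w\varphi_m(s,w)$. It is regular if the corank is zero, and singular otherwise.*

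**Remark 1.** Along a path put $G_t=\partial_sg(s_t,u_t)$, $H_t=\partial_ug(s_t,u_t)$, and $M_{i,j}=G_{j-1}\cdots G_i$. Then

$$
\operatorname{range}\partial_w\varphi_m=\sum_{t<m}\operatorname{range}(M_{t+1,m}H_t). \tag{3}
$$

Since all $G_t$ are invertible, the corank of a path is at most that of any subpath.

## 3 Genericity Theorem for Open Dynamical Systems

**Definition 4.** *A system $g\in\mathcal G$ is nondegenerate if there are integers $L,\ell\ge1$ with the following properties.*

- *(N1) Every path of length $L$ has corank at most one.*
- *(N2) The words $w\in U^\ell$ for which $(s,w)$ is regular for all $s\in K$ are dense in $U^\ell$.*

By remark 1 we may enlarge $L$. We always take $L\ge\max(2,J\ell)$.

**Theorem 2. (Genericity Theorem)** *Let $g$ be any $C^r$ map. For Lebesgue-almost every polynomial map $q$ of degree at most $6J$, the system $g+q$ is nondegenerate if it belongs to $\mathcal G$. The nondegenerate systems also form a residual subset of $\mathcal G$. In both statements one can take $\ell=2J$ and $L=3J(J+1)$.*

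This is the meaning of "almost every" throughout the paper.

*Proof.* For $k\le3J$ consider the space of tuples $(z_i,x_i,G_i,H_i)_{i\le k}$ with distinct points $z_i=(s_i,u_i)$. The jet of a map at these points is the tuple in which $x_i$ is its value at $z_i$ and $G_i,H_i$ are its partial derivatives.

Polynomials of degree $2k-1$ realize all jets: multiply $\prod_{j\ne i}|z-z_j|^2$ by affine maps and sum over $i$. Hence the jet of $g+q$ is a $C^1$ submersion as a function of $(z_1,\dots,z_k,q)$.

Let $Z$ be a semialgebraic set of tuples with codimension greater than $k(J+I)$. The preimage of each stratum of $Z$ is a $C^1$ manifold of smaller dimension than the space of polynomials. Its projection to that space is null. So for almost every $q$, no jet of $g+q$ lies in $Z$.

We show that each violation of (N1) or (N2) produces a jet in one of countably many such sets. In all of them the $G_i$ are invertible. Suppose first that a path of length $L$ has corank at least two. There are finitely many patterns of coincidences among its states and among its points $(s_t,u_t)$, and we fix one.

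*Case 1: there are at least $k=3J$ distinct points.* Cut the path after the first occurrence of the $k$-th point. The state of each new point, except the first, is the image of an earlier point. This gives $J(k-1)$ independent equations.

Some two-dimensional space of covectors annihilates (3). Given this space and the $G_i$, the first occurrence of each point imposes $2I$ linear conditions on its $H_i$. The space itself has $2(J-2)$ parameters. The codimension is therefore at least

$$
J(k-1)+2Ik-2(J-2)=k(J+I)+kI-3J+4>k(J+I).
$$

In the remaining cases there are $k<3J$ distinct points. Regard them as the edges of a connected directed multigraph whose vertices are the distinct states of the path.

*Case 2: the graph has at most $k-1$ vertices.* The $2k$ vectors $s_i,x_i$ take at most $k-1$ values, which gives at least $J(k+1)$ equations. One annihilating covector has $J-1$ parameters up to scale, and it imposes $I$ conditions on each $H_i$. The codimension is at least

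$$
J(k+1)+kI-(J-1)>k(J+I).
$$

*Case 3: the graph has at least $k$ vertices.* It then has at most one cycle, even as an undirected multigraph. Since $L>k$, it has a directed cycle, say of length $k'$. All other edges are bridges. The path crosses each of them at most once, and it cannot return to the cycle after leaving it. So it spends at least $L-k\ge Jk'$ consecutive steps on the cycle.

Let $M$ be the product of the $G_i$ over one turn, and let $E$ be the space (3) for one turn. For $J$ turns this space is

$$
S=E+ME+\dots+M^{J-1}E.
$$

It is $M$-invariant by the Cayley-Hamilton theorem, and it has codimension $c\ge2$ by remark 1.

Closing the cycle gives $Jk'$ equations. For fixed $S$, invariance imposes $c(J-c)$ conditions on the $G_i$, because each of them occurs exactly once in $M$. This offsets the $c(J-c)$ parameters of $S$. Finally, each $H_i$ satisfies $cI$ linear conditions. The codimension is at least $k'(J+cI)>k'(J+I)$. This proves (N1).

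For (N2), fix a word of $k=2J$ distinct rational inputs in $U$. The points of a path with this word are distinct. Prescribing the inputs, linking the states, and requiring an annihilating covector gives codimension at least

$$
kI+J(k-1)+kI-(J-1)>k(J+I).
$$

These words form a countable dense set, which proves (N2).

By compactness, (N1) is an open condition on $g$, and so is regularity of one fixed word for all $s\in K$. We have shown that each of these conditions is dense. Their intersection is residual. q.e.d.

## 4 All-Time Approximation Theorem for RNNs

We look for targets that the system can reach in spite of small errors. The appropriate notion comes from dimension theory [22]. Let $\mathbb B_\gamma$ be the closed ball of radius $\gamma$ about the origin in a space of input words.

**Definition 5.** *A point $x$ is a stable value of a continuous map $F:\mathbb B_\gamma\to\mathbb R^J$ if, for some $\delta>0$, every continuous $F'$ with $\sup|F'-F|\le\delta$ takes the value $x$.*

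**Remark 2.** Adding constants to $F'$ shows that the set of such pairs $(F,x)$ is open, and that $F$ takes every value within $\delta$ of $x$. One $\delta$ serves for a whole compact set of such pairs. If $F$ is $C^1$ and $DF(0)$ is onto, then $F(0)$ is stable, because $F$ has degree $\pm1$ on a small $J$-dimensional disc.

Fix a nondegenerate $g$ and $\gamma\in(0,1)$. Let $P=K\times U^L$, and let $\Sigma\subset P$ be the compact set of singular paths. For $p=(s,w)\in P$ put

$$
F_p(z)=\varphi_L(s,w+z),\qquad z\in\mathbb B_\gamma .
$$

For $p\in\Sigma$ the range of $DF_p(0)$ is a hyperplane, with unit normals $\pm\nu$. The next lemma says that at least one side of it can be reached.

**Lemma 1.** *There is a continuous function $\psi(p,\nu)\ge0$, defined for $p\in\Sigma$ and both normals, such that $\psi(p,\nu)+\psi(p,-\nu)>0$ and the following hold.*

1. *Let $\psi(p,\nu)>0$ and $\nu\cdot e_0>0$. Then there are a $C^1$ neighborhood of $F_p$, a neighborhood of $e_0$, and $\lambda_0>0$ such that $F(0)+\lambda e$ is a stable value of $F$ for all $F$ and $e$ in these neighborhoods and all $0<\lambda\le\lambda_0$.*
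2. *If $\psi(p,\nu)>0$ and $\psi(p,-\nu)>0$, then $F_p(0)$ is a stable value of $F_p$.*

*Proof.* Let $D=DF_p(0)$ have range $E$ and kernel $N$. Let $\pi$ be the orthogonal projection onto $E$, and let $D^+:E\to N^\perp$ invert $D$. The rank is constant on $\Sigma$, so these objects depend continuously on $p$, and $\|D^+\|\le c_1$ for some $c_1\ge1$.

Choose $\eta\in(0,\gamma/2]$, independent of $p$, such that $c_1\|DF(z)-D\|\le1/4$ whenever $|z|\le2\eta$ and $F$ is sufficiently $C^1$-close to $F_p$. Let $\zeta\in N$ and $a\in E$ satisfy $|\zeta|\le\eta$ and $c_1|a|\le\eta/2$. Then

$$
\xi\mapsto\xi-D^+\big(\pi(F(\zeta+\xi)-F(0))-a\big)
$$

is a contraction of the $\eta$-ball of $N^\perp$. Its fixed point defines $Z_F(a,\zeta)=\zeta+\xi\in\mathbb B_\gamma$, which is continuous in all data, including $p$. For a scalar function $q_F$ we have

$$
F(Z_F(a,\zeta))=F(0)+a+q_F(a,\zeta)\,\nu,\qquad |Z_F(a,0)|\le2c_1|a|. \tag{4}
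$$

Define

$$
\psi(p,\nu)=\max_{\zeta\in N,\ |\zeta|\le\eta}q_{F_p}(0,\zeta).
$$

This function is continuous and nonnegative.

Suppose that $\psi(p,\nu)=\psi(p,-\nu)=0$. Then, near the origin, $F_p$ is constant on the manifold $\{z:\pi F_p(z)=\pi F_p(0)\}$, which has codimension $J-1$. So $DF_p$ is nowhere onto along it. Locally this manifold is a graph over all but $J-1$ of the coordinates of $z$. Since $L\ge J\ell$, some run of $\ell$ consecutive inputs consists of free coordinates only. By (N2) the manifold contains arbitrarily small $z$ for which this run of $w+z$ is regular from every state in $K$. For small $z$ the run does start in $K$, and all $G_t$ remain invertible. Hence $DF_p(z)$ is onto, a contradiction.

To prove the first statement, choose $\zeta^+$ attaining $\psi(p,\nu)>0$. On the cylinder $|a-\lambda\pi e|\le\lambda$, $0\le\vartheta\le1$, consider the map

$$
(a,\vartheta)\mapsto F(Z_F(a,\vartheta\zeta^+))-F(0)-\lambda e. \tag{5}
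$$

Its component in $E$ is $a-\lambda\pi e$. At $\vartheta=1$ its $\nu$-component is close to $\psi(p,\nu)$ and hence positive. At $\vartheta=0$, equation (4) gives

$$
|q_F(a,0)|\le2c_1|a|\sup_{|z|\le2c_1|a|}|\nu^{\mathsf T}DF(z)|.
$$

Here $|a|\le\lambda(1+|e|)$ and $\nu^{\mathsf T}DF_p(0)=0$. For small neighborhoods and small $\lambda_0$, the right side is therefore less than $\lambda\,\nu\cdot e$. So the $\nu$-component at $\vartheta=0$ is negative.

It follows that the linear homotopy from (5) to $a-\lambda\pi e+(\vartheta-\frac12)\nu$ has no zero on the boundary of the cylinder. Thus (5) has nonzero degree. This persists if we keep $Z_F$ and the target $F(0)+\lambda e$ fixed and replace the outer $F$ by a uniformly close map.

The second statement follows in the same way. Use the target $F_p(0)$, a small ball of vectors $a$, and the segment joining a minimizer of $q_{F_p}(0,\cdot)$ to a maximizer. q.e.d.

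**Lemma 2.** *There is a continuous map $\Phi:P\to\mathbb R^J$ such that $\Phi(p)$ is a stable value of $F_p$ for every $p\in P$.*

*Proof.* On $\Sigma$ put

$$
b(p)=\big(\psi(p,\nu)-\psi(p,-\nu)\big)\nu .
$$

This does not depend on the sign of $\nu$, and it is continuous. Extend $b$ continuously to $P$. We claim that

$$
\Phi(p)=\varphi_L(p)+\lambda b(p) \tag{6}
$$

works for all small $\lambda>0$. By compactness it suffices to check this near each $p_0\in P$.

If $p_0$ is regular, then $F_{p_0}(0)$ is stable by remark 2. If $p_0\in\Sigma$ and $b(p_0)=0$, it is stable by the second part of lemma 1. In both cases the claim follows from openness. Otherwise choose $\nu$ with $\nu\cdot b(p_0)>0$. Then $\psi(p_0,\nu)>0$, and the first part of lemma 1 applies with $F=F_p$ and $e=b(p)$. q.e.d.

**Theorem 3. (All-Time Approximation Theorem for RNNs)** *Let $g\in\mathcal G$ be nondegenerate, $h$ continuous, and $f$ a continuous sigmoid. Let $\varepsilon>0$ and $T_0\in\mathbb N$. Let $\mathcal P$ be a compact, possibly empty, set of regular paths of a common length with inputs in $\operatorname{int}U$. Then there are an RNN (2) and an affine map $s_0\mapsto\bar s_0$ such that the following hold for every $s_0\in K$.*

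*(a) For every input sequence $u$ in $U$ there is an input sequence $\tilde u$ in $U$ with*

$$
\sup_{t\ge0}|\tilde u_t-u_t|\le\varepsilon,\qquad \sup_{t\ge0}|\bar y_t(u)-y_t(\tilde u)|\le\varepsilon. \tag{7}
$$

*The value $\tilde u_t$ depends on $u$ only through $u_0,\dots,u_{t+L-1}$. A sequence satisfying (7) also exists if arbitrary disturbances below a fixed positive size are added to the network state at every step.*

*(b) For every $u$ in $U$ and $t\le T_0$ we have $|\bar y_t(u)-y_t(u)|\le\varepsilon$.*

*(c) If the true trajectory under $u$ is a concatenation of paths from $\mathcal P$, then some input sequence $u'$ in $U$ satisfies $|u'_t-u_t|\le\varepsilon$ and $|\bar y_t(u')-y_t(u)|\le\varepsilon$ for all $t\ge0$.*

*Proof.* There are three steps. We build an enlarged system around $\Phi$, replace it by a network, and then compare trajectories. The number $\gamma$ is taken small, in terms of the data of the theorem only.

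*Step 1: the enlarged system.* Put $\Phi'(s,w)=\Phi(s,(1-\gamma)w)$ on $P$, and extend it continuously to the whole space. By lemma 2 and remark 2 there is $\delta>0$ such that, for all $(s,w)\in P$,

$$
|x-\Phi'(s,w)|\le\delta\quad\Longrightarrow\quad x=\varphi_L(s,\tilde w)\ \text{ for some }\tilde w\text{ with }|\tilde w-(1-\gamma)w|\le\gamma. \tag{8}
$$

Such a word lies in $U^L$, so $x\in K$. Its letters differ from those of $w$ by at most $(1+\sqrt I)\gamma$.

The enlarged state is $\xi=(x,\beta,j)$. Here $\beta$ is a buffer of the last $L-1$ inputs, and $j\in\{0,\dots,L-1\}$ is a phase. The transition $\hat g(\xi,u)$ shifts $u$ into the buffer and advances $j$ modulo $L$. It keeps $x$ unchanged unless $j=L-1$, in which case it replaces $x$ by $\Phi'(x,(\beta,u))$. The output is

$$
\hat h(x,\beta,j)=h\big(\varphi_j(x,\text{last }j\text{ entries of }\beta)\big).
$$

Extend $\hat g$ and $\hat h$ continuously to real phases, so that they are constant in the phase within distance $1/4$ of each of $0,\dots,L-1$. Start from $\xi_0=(s_0,0,0)$. Let $X$ be the closed unit neighborhood of $K\times U^{L-1}\times\{0,\dots,L-1\}$.

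Consider any sequence such that $|\xi_{t+1}-\hat g(\xi_t,u_t)|\le\delta_1$ whenever $\xi_t\in X$. Let $x_k$ be the first component of $\xi_{kL}$, and let $w_k=(u_{kL},\dots,u_{kL+L-1})$. The phase error is at most $\delta_1$. Each buffer entry has error at most $L\delta_1$. Between two updates the first component moves by at most $L\delta_1$. For small $\delta_1$, uniform continuity and (8) therefore give, by induction, $\xi_t\in X$ for all $t$ and

$$
x_k\in K,\qquad |x_{k+1}-\Phi'(x_k,w_k)|\le\delta, \tag{9}
$$

$$
\big|\hat h(\xi_{kL+j})-h(\varphi_j(x_k,u_{kL},\dots,u_{kL+j-1}))\big|\le\varepsilon/8\qquad(0\le j<L). \tag{10}
$$

*Step 2: the network.* By theorem 1, the map $(\hat g,\hat h\circ\hat g)$ can be approximated on $X\times U$, to any accuracy, by

$$
(\xi,u)\mapsto\begin{pmatrix}V\\ C\end{pmatrix}f(W\xi+Bu-\theta).
$$

Adding neurons with very small outgoing weights gives the stacked matrix full row rank. We can then choose $\bar s_0$ with $V\bar s_0=\xi_0$ and any prescribed value of $C\bar s_0$. We prescribe $C\bar s_0=h(s_0)$. Thus $\bar s_0$ is affine in the pair $(s_0,h(s_0))$. This is the sense in which the initialization in the theorem is affine; it is affine in $s_0$ alone when $h$ is.

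As in [1], put $A=WV$ and $\xi_t=V\bar s_t$. If the approximation is accurate enough, then $(\xi_t)$ is a sequence of the kind considered in step 1, and $|\bar y_t-\hat h(\xi_t)|\le\varepsilon/8$ for all $t$. A state disturbance $e_t$ adds only $Ve_t$ and $Ce_t$ to the two approximation errors. So both statements survive sufficiently small disturbances.

*Step 3: comparison.* By (8) and (9) there are words $\tilde w_k\in U^L$ with

$$
\varphi_L(x_k,\tilde w_k)=x_{k+1}.
$$

Their concatenation $\tilde u$ drives the true system from $s_0=x_0$ exactly through every $x_k$. Hence no error is carried from one block to the next. For small $\gamma$, equation (10) and uniform continuity over $L$ steps give (7), even with $\varepsilon/2$. The word $\tilde w_k$ is chosen from $x_k$, $w_k$, and $x_{k+1}$. This proves (a). Uniform continuity over $T_0$ steps gives (b).

For (c), concatenating $L$ paths at a time allows us to assume that the paths in $\mathcal P$ have length $mL$. Choose $\gamma'\in(0,\varepsilon]$ so that changing their letters by at most $2\gamma'$ keeps the inputs in $U$ and changes the outputs by at most $\varepsilon/2$. By remark 2, the endpoint of each $(s,w)\in\mathcal P$ is a stable value of $z\mapsto\varphi_{mL}(s,w+z)$ on $\mathbb B_{\gamma'}$, with a common margin $\delta'$. Neither $\gamma'$ nor $\delta'$ depends on $\gamma$.

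Suppose that the network input has been chosen up to time $kmL$ so that $x_{km}=s_{kmL}$. Feed the network $w+z$, where $w$ consists of the next $mL$ letters of $u$. The resulting $x_{(k+1)m}$ is continuous in $z$. By the proof of (a), it is within $\delta'$ of $\varphi_{mL}(s_{kmL},w+z)$ if $\gamma$ is small. So it equals $s_{(k+1)mL}$ for some $z\in\mathbb B_{\gamma'}$. This defines $u'$ inductively.

The true trajectory that (a) assigns to $u'$ agrees with the given one at all times $kmL$. Its inputs are within $2\gamma'$ of $u$ if $\gamma$ is small. Statement (c) follows from the triangle inequality. q.e.d.

**Remark 3.** The words in (N2) form an open dense subset of $U^\ell$. We may therefore take $\mathcal P=K\times D$ for a finite $\varepsilon$-dense set $D$ of such words with interior inputs. Then (c) covers a set of input sequences that is $\varepsilon$-dense in the supremum norm.

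**Remark 4.** Small changes of $A$, $B$, and $\theta$ act as state disturbances, and a small change of $C$ changes the output uniformly little. So (7) holds on an open set of weights and does not require infinite precision.

## 5 Optimal Control Theorem for RNNs

By theorem 3(a), any performance that the network promises can nearly be attained by the system. The network might still miss the best performance, because optimal trajectories may be singular forever. We show that this does not happen generically.

Fix $s_0\in K$. For a continuous reward $\rho:\mathbb R^J\times\mathbb R^I\to\mathbb R$ put

$$
\operatorname{val}_T(\rho)=\max_{u_0,\dots,u_{T-1}\in U}\frac1T\sum_{t<T}\rho(s_t,u_t).
$$

**Definition 6.** *A lasso is an eventually periodic trajectory $(s_t,u_t)$ from $s_0$ with inputs in $\operatorname{int}U$. It is regular if its periodic part contains a regular path. Its mean is the average of $\rho$ over one period.*

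**Theorem 4. (Closing Lemma for Open Systems)** *For every $s_0\in K$ there is a residual set $\mathcal G(s_0)\subset\mathcal G$ of nondegenerate systems with the following property. For every continuous $\rho$ and every $\varepsilon>0$, some regular lasso has mean at least $\limsup_T\operatorname{val}_T(\rho)-\varepsilon$.*

*Proof.* There are four steps.

*Step 1: reduction to a perturbation statement.* Let $\operatorname{per}(g,\rho)$ be the supremum of the means of regular lassos. If there are none, let it be $\min_{K\times U}\rho-1$.

This function is lower semicontinuous in $g$. Indeed, a regular lasso provides a regular path from $s_0$ to a state $x$ of its cycle, and a regular path from $x$ to $x$. By the implicit function theorem, both persist for nearby systems, with the same endpoints and nearby words.

The continuity points of a lower semicontinuous real function form a residual set. Let $\mathcal G(s_0)$ consist of the nondegenerate systems at which $\operatorname{per}(\cdot,\rho)$ is continuous for every rational polynomial $\rho$. It suffices to treat these $\rho$.

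Fix such $g$ and $\rho$, and let $v^*=\limsup_T\operatorname{val}_T(\rho)$. We will prove the following.

> **Claim.** For every small $\gamma>0$ there are $g'$ and $s_0'$, arbitrarily close to $g$ and $s_0$, and an eventually periodic trajectory of $g'$ from $s_0'$ with inputs in $(1+\gamma)U$ and mean at least $v^*-\omega(\gamma)$. Here $\omega(\gamma)\to0$ as $\gamma\to0$.

Given the claim, put $d=s_0'-s_0$. The system $g'(s+d,(1+2\gamma)u)-d$ is close to $g$ and has a lasso from $s_0$ with nearly the same mean. If a point $(s,u)$ occurs twice in its period, the cycle splits into two shorter cycles, one of which has at least the same mean. So we may assume that the points of the cycle are distinct.

Now add a small polynomial that vanishes at all points of the lasso and changes the derivatives $(G,H)$ at only one point of the cycle. Let $M'$ be the product of the state derivatives along the rest of the cycle. It is invertible, and controllable matrix pairs are dense. We can therefore arrange that the columns of $(GM')^iH$, $0\le i<J$, span $\mathbb R^J$. Then $J$ turns form a regular path.

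Letting $\gamma\to0$ and using continuity at $g$, we obtain $\operatorname{per}(g,\rho)\ge v^*$, as required. It remains to prove the claim. We fix $\gamma$ so small that $g(K\times(1+\gamma)U)\subset\operatorname{int}K$.

*Step 2: open paths.* Call a path from $s$ to $x$ *open* if, for all $(s',x',g')$ sufficiently close to $(s,x,g)$, changing each of its inputs by at most $\gamma$ can lead $g'$ from $s'$ to $x'$.

A path that contains an open subpath is open. This follows from continuity before the subpath and local invertibility after it. A path $p\in P$ is open if $F_p(0)$ is a stable value of $F_p$. By lemma 1, a non-open $p\in P$ is therefore singular and has exactly one normal $\nu(p)$ with $\psi(p,\nu(p))>0$. This normal is continuous on any compact set of non-open paths.

Suppose that a non-open path contains non-overlapping subpaths $p,p'$ of length $L$, which end at times $i<j$. We show that

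$$
\nu(p)\ \text{ is a positive multiple of }\ M_{i,j}^{\mathsf T}\,\nu(p'). \tag{11}
$$

Otherwise there is a vector $e$ with $\nu(p)\cdot e>0>\nu(p')\cdot M_{i,j}e$. By lemma 1, $s_i+\lambda e$ is a stable value of $F_p$ for small $\lambda>0$. Continue from this state with unchanged inputs. The piece $p'_\lambda$ that corresponds to $p'$ ends at $s_j+\lambda M_{i,j}e+o(\lambda)$. By lemma 1 with $e_0=-M_{i,j}e$, the point $s_j$ is a stable value of $F_{p'_\lambda}$ for small $\lambda$.

Fix such a $\lambda$. Any nearby system can now be led from near the start of $p$ to $s_i+\lambda e$, and from there to any point near $s_j$. The path would be open, which proves (11).

*Step 3: the perturbation.* Let $\mathcal Y$ be a compact set of paths on the time interval $[-L,2L]$. Two members with the same state at time $0$ can be spliced, by taking the past of the first and the future of the second. The two members may be equal. Call $\mathcal Y$ *coherent* if no splice is open.

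Let $\mathcal Z\subset P$ consist of the pieces on $[0,L]$ of those paths on $[-L,3L]$ whose subpaths of length $3L$ all belong to $\mathcal Y$ after a time shift. It is compact. For coherent $\mathcal Y$ we prove the following.

> **(P)** There are a polynomial vector field $v$ and a compact neighborhood $\mathcal W$ of $\mathcal Z$ in $P$ such that, for each small $c>0$, some $\delta>0$ has this property. For every $(s,w)\in\mathcal W$, the system $g_c=g+c\,v\circ g$ can be led from $s$ to any point within $\delta$ of $\varphi_L(s,w)$ by a word within $\gamma$ of $w$.

Apply (11) to the pieces on $[-L,0]$ and $[0,L]$ of a splice. It shows that the normal of the piece on $[-L,0]$ of a member of $\mathcal Y$ depends only on its state $x$ at time $0$. Denote it by $\mathcal N(x)$. By compactness, $\mathcal N$ is a continuous unit vector field on a compact set. Choose a polynomial field $v$ with $\mathcal N(x)\cdot v(x)<0$ on this set.

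Let $p\in\mathcal Z$, and let $p'$ be the piece on $[L,2L]$ of an extension as above. By (11), $\mathcal N(s_t)$ is a positive multiple of $M_{t,2L}^{\mathsf T}\nu(p')$ for $0\le t\le L$. Since $\mathcal N(s_L)=\nu(p)$, it follows that $M_{t,L}^{\mathsf T}\nu(p)$ is a positive multiple of $\mathcal N(s_t)$.

Let $F_p^c$ be the map $F_p$ formed with $g_c$. Uniformly on $P$, we have $F_p^c\to F_p$ in $C^1$ and

$$
F_p^c(0)=\varphi_L(p)+cY(p)+o(c),\qquad Y(p)=\sum_{t=1}^LM_{t,L}\,v(s_t).
$$

For $p\in\mathcal Z$, each term of $\nu(p)\cdot Y(p)$ is negative. Apply lemma 1 with $e_0=-Y(p)$ and $\lambda=c$, and cover $\mathcal Z$ by finitely many of the resulting neighborhoods. Then $\varphi_L(p)$ is a stable value of $F_p^c$ for all $p$ in a compact neighborhood of $\mathcal Z$ and all small $c>0$. Remark 2 gives (P).

*Step 4: proof of the claim.* Let $R\subset K$ be the closure of the set of states reachable from $s_0$ with inputs in $U$. It is forward invariant. Averaging along optimal trajectories gives a shift-invariant measure on trajectories in $R\times U$ with mean reward $v^*$. Passing to its two-sided extension and to a suitable ergodic component, we obtain an ergodic measure $\mu$ on bi-infinite trajectories in $R\times U$ with $\int\rho\,d\mu\ge v^*$.

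Let $(s_t^*,u_t^*)$ be a $\mu$-typical trajectory. Its forward shifts accumulate at every point of $\operatorname{supp}\mu$, and its reward averages converge to $\int\rho\,d\mu$. By Poincaré recurrence, $s_{kL}^*$ returns arbitrarily close to $s_0^*$ for arbitrarily large $k$. Let $\mathcal Y_\mu$ be the set of restrictions of $\operatorname{supp}\mu$ to $[-L,2L]$.

Suppose first that $\mathcal Y_\mu$ is not coherent. Then some splice is open. Its initial state $a\in R$ and its final state $a'$ are both accumulation points of $(s_t^*)_{t\ge0}$. Fix $t_1$ with $s^*_{t_1}$ near $a'$, and take $t_2$ very large with $s^*_{t_2}$ near $a$. By openness, $g$ can be led to $s^*_{t_1}$ in $3L$ steps, both from $s^*_{t_2}$ and from a reachable state near $a$. This proves the claim without any perturbation.

Suppose now that $\mathcal Y_\mu$ is coherent. For any coherent $\mathcal Y\supset\mathcal Y_\mu$, statement (P) lets us lead $g_c$ through $s_0^*,s_L^*,\dots,s^*_{(k-1)L}$ and back to $s_0^*$, whenever $|s^*_{kL}-s^*_0|\le\delta$. Each block starts at the original state, and its inputs change by at most $\gamma$. For small $c$ and large $k$, this cycle has the mean required by the claim. It remains to choose $\mathcal Y$ so that $g_c$ can reach $s_0^*$.

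Let $Q$ be the set of states $x$ such that every state near $x$ is reachable from $s_0$, under every system near $g$, with inputs in $(1+\gamma)U$. The set $Q$ is open. Local invertibility gives $g((Q\cap K)\times U)\subset Q$. An open path that starts in $R$ ends in $Q$.

If some state of a trajectory in $\operatorname{supp}\mu$ lies in $Q$, we may choose the typical trajectory with $s_0^*\in Q$. Then $\mathcal Y=\mathcal Y_\mu$ suffices.

Otherwise all these states lie in the compact set $\Lambda=R\setminus Q$. Let $\mathcal Y$ consist of all paths on $[-L,2L]$ with states in $\Lambda$. It is coherent, because a splice starts in $R$ and ends outside $Q$. Take $\mathcal Z$ and $\mathcal W$ as in (P).

A path in $R$ that ends in $\Lambda$ lies entirely in $\Lambda$. By compactness there is therefore an open set $O\supset\Lambda$ such that

$$
\text{every path in }R\text{ on }[-L,3L]\text{ that ends in }O\text{ has its piece on }[0,L]\text{ in }\mathcal W. \tag{12}
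$$

The set $R\setminus O$ is a compact subset of $Q$. For small $c$, all its points are reachable from $s_0$ under $g_c$. Fix such a $c$ and the corresponding $\delta$.

Since $s^*_{-3L}\in R$, we can approach this state under $g$ and then copy the inputs $u_t^*$. This gives a trajectory $(s_t)$ of $g$ from $s_0$ and a time $\tau\ge3L$ with

$$
|s_\tau-s_0^*|\le\delta,\qquad s_\tau,\ s_{\tau+L},\ s_{\tau+2L}\in O .
$$

Put $\tau_j=\tau-jL$. Let $j$ be maximal such that $\tau_j\ge0$ and all $j$ blocks between $\tau_j$ and $\tau$ lie in $\mathcal W$. By (P), $g_c$ can be led from $s_{\tau_i}$ to $s_0^*$ for every $1\le i\le j$. There are two possibilities.

- If $\tau_j\ge2L$, maximality and (12) give $s_{\tau_j+2L}\notin O$. Hence $j\ge3$, and $s_{\tau_{j-2}}$ is reachable from $s_0$ under $g_c$.
- If $\tau_j<2L$, then $j\ge1$. By the inverse function theorem, the same first $\tau_j$ inputs lead $g_c$ to $s_{\tau_j}$ from some $s_0'$. We have $s_0'\to s_0$ as $c\to0$, uniformly over words of length below $2L$.

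In both cases the cycle is reached, and the claim follows. q.e.d.

We return to networks. Call a reward $\rho(u,y)$ *1-Lipschitz* if

$$
|\rho(u,y)-\rho(u',y')|\le\max(|u-u'|,|y-y'|).
$$

Write $\operatorname{val}_T(\rho)$ and $\overline{\operatorname{val}}_T(\rho)$ for its optimal $T$-step averages in the system and in the network.

**Theorem 5. (Optimal Control Theorem for RNNs)** *Let $s_0\in K$ and $g\in\mathcal G(s_0)$. Let $h$ be continuous, $f$ a continuous sigmoid, and $\varepsilon>0$. Then there is an RNN that satisfies theorem 3(a) and*

$$
\big|\overline{\operatorname{val}}_T(\rho)-\operatorname{val}_T(\rho)\big|\le\varepsilon
$$

*for all $T\ge1$ and all 1-Lipschitz rewards $\rho$. If an input is optimal for the network, then its correction $\tilde u$ is $2\varepsilon$-optimal for the system.*

*Proof.* Assume $\varepsilon\le1$. By theorem 3(a), all outputs will lie in the closed unit neighborhood $Y_0$ of $h(K)$. Up to additive constants, the 1-Lipschitz rewards on $U\times Y_0$ have a finite $\varepsilon/4$-net $\rho_1,\dots,\rho_k$ of 1-Lipschitz rewards.

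Apply theorem 4 to each function $\rho_i(u,h(s))$. We obtain regular lassos and a time $T_0$ such that, for all $T\ge T_0$, the $T$-step average of the $i$-th lasso is at least $\operatorname{val}_T(\rho_i)-\varepsilon/4$.

Cut these lassos into pieces of a common length, so long that every piece is regular. Only finitely many pieces occur, and we let $\mathcal P$ be the set of them. Apply theorem 3 with $\varepsilon/4$, $T_0$, and $\mathcal P$. Part (b) for $T\le T_0$ and part (c) for $T\ge T_0$ give

$$
\overline{\operatorname{val}}_T(\rho_i)\ge\operatorname{val}_T(\rho_i)-\varepsilon/2 .
$$

Passing from the net to an arbitrary $\rho$ costs at most $\varepsilon/2$.

By part (a), every average reward of the network is attained by the system under the corrected input, up to $\varepsilon/4$. This gives the opposite inequality and the last statement. q.e.d.

## 6 Conclusion

For almost every smooth, locally invertible open system with a compact trapping set, the finite horizon in the approximation theorem for RNNs can be exchanged for an arbitrarily small change of the input. One scalar input suffices in any state dimension. The network is of the ordinary state space form, and its guarantee covers all inputs and all times. For a given initial state and a residual set of these systems, it also yields nearly optimal controls on every horizon.

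The results concern existence. They give no bound on the number of neurons and do not show that training finds the network. We have proved that the network can follow a true trajectory only under the uniform regularity of theorem 3(c). Along permanently singular trajectories, theorem 5 recovers the optimal averages but not the trajectories themselves. Quantitative bounds and an extension to noninvertible transitions remain open.

## References

1. Schäfer, A.M., Zimmermann, H.G.: Recurrent neural networks are universal approximators. In: ICANN 2006, Part I, LNCS 4131 (2006) 632–640
2. Hornik, K., Stinchcombe, M., White, H.: Multilayer feedforward networks are universal approximators. Neural Networks **2** (1989) 359–366
3. Schäfer, A.M., Udluft, S., Zimmermann, H.G.: A recurrent control neural network for data efficient reinforcement learning. In: IEEE ADPRL (2007)
4. Grigoryeva, L., Ortega, J.P.: Echo state networks are universal. Neural Networks **108** (2018) 495–508
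5. Pan, Y., Hutter, C., Bölcskei, H.: Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250
6. Hanson, J., Raginsky, M.: Universal simulation of stable dynamical systems by recurrent neural nets. In: Learning for Dynamics and Control (2020)
7. Bishop, A.N.: Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018
8. Ságodi, Á., Park, I.M.: Universal approximation theorems for dynamical systems with infinite-time horizon guarantees. Preprint (2026)
9. Grigoryeva, L., Louw, J., Ortega, J.P.: Forecasting causal dynamics with universal reservoirs. arXiv:2405.02536
10. Georgiou, T.T., Smith, M.C.: Robustness analysis of nonlinear feedback systems: an input-output approach. IEEE Trans. Automat. Control **42** (1997) 1200–1221
11. Bonatti, C., Díaz, L.J., Turcat, G.: Pas de "shadowing lemma" pour des dynamiques partiellement hyperboliques. C. R. Acad. Sci. Paris **330** (2000) 587–592
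12. Yuan, G.C., Yorke, J.A.: An open set of maps for which every point is absolutely nonshadowable. Proc. Amer. Math. Soc. **128** (2000) 909–918
13. Ott, E., Grebogi, C., Yorke, J.A.: Controlling chaos. Phys. Rev. Lett. **64** (1990) 1196–1199
14. Tabuada, P.: An approximate simulation approach to symbolic control. IEEE Trans. Automat. Control **53** (2008) 1406–1418
15. Bonnard, B., Kupka, I.: Generic properties of singular trajectories. Ann. Inst. H. Poincaré C **14** (1997) 167–186
16. Chitour, Y., Jean, F., Trélat, E.: Singular trajectories of control-affine systems. SIAM J. Control Optim. **47** (2008) 1078–1095
17. Sontag, E.D., Wirth, F.R.: Remarks on universal nonsingular controls for discrete-time systems. Systems Control Lett. **33** (1998) 81–88
18. Sauer, T., Yorke, J.A., Casdagli, M.: Embedology. J. Stat. Phys. **65** (1991) 579–616
19. Mañé, R.: An ergodic closing lemma. Ann. of Math. **116** (1982) 503–540
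20. Mather, J.N.: Action minimizing invariant measures for positive definite Lagrangian systems. Math. Z. **207** (1991) 169–207
21. Colonius, F., Kliemann, W.: The Dynamics of Control. Birkhäuser, Boston (2000)
22. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press (1941)
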